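# Inexact Online Proximal-gradient Method: Tracking and Regret Bounds by Direct Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short, self-contained proofs of the guarantees of Ajalloeian, Simonetto and Dall'Anese for the online proximal-gradient method with errors in the gradient and in the proximal step. Their dynamic regret bound for convex costs follows from evaluating the proximal subproblem at a single point, the current optimizer. Evaluating it on the segment from the iterate to the optimizer leads to their tracking bounds for strongly convex costs, with the same constants and step sizes. This second comparison also removes the term linear in time from the regret bound and covers non-compact feasible sets. No $\epsilon$-subdifferential calculus and no property of the exact proximal operator is used.

## I. Introduction and Problem Formulation

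A proximal-gradient step minimizes a composite cost after replacing its smooth part by a quadratic model. In online operation the cost changes after every step, and both the model and its minimizer may be inaccurate. Concretely, let $\mathcal X\subseteq\mathbb R^n$ be convex and consider

$$\min_{x\in\mathcal X}\ f_k(x):=g_k(x)+h_k(x),\qquad k=0,1,2,\dots, \tag{1}$$

where $g_k$ is smooth and convex, and $h_k$ is convex and may encode constraints.¹

Ajalloeian, Simonetto and Dall'Anese [1] proved two principal results for one inexact step per time index. The first bounds the tracking error for strongly convex costs (Theorem 1 below, with Theorems 2 and 3 as companions). The second bounds the dynamic regret for convex costs on compact sets (Theorem 4). The second has by far the longer proof. As in the static analysis of [2], it splits the error criterion of [3] with a sum rule for $\epsilon$-subdifferentials and extracts a residual vector. It then estimates several cross terms and telescopes.

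Gradient errors with exact proximal steps were treated earlier in [4]. The closest later work is by Choi, Lee and Yun [5], who removed the term linear in time and allowed unbounded domains and Bregman distances. They assume Lipschitz regularizers on a fixed domain, and they transfer the optimality condition of the exact proximal point to the computed one. They also ask less of the proximal step, so their theorems and those below do not contain one another. For exact steps, per-round bounds under a different measure of variability appear in [6].

The present paper uses the error criterion only as a comparison of function values. In particular:

- Theorem 4 is proved by one substitution into the criterion. The proof needs no subgradient, optimality condition, auxiliary point or telescoping sum.
- Theorems 1–3 are proved from a second substitution (Lemma 2). It replaces three facts used in [1]: the distance bound to the exact proximal point, the nonexpansiveness of the proximal operator, and the fixed-point description of the optimizer. The contraction of the gradient step is proved as well, without second derivatives.
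- The same lemma gives bounds of the type found in [5] for time-varying constraints and non-Lipschitz regularizers (Theorem 5).

The tools have precedents. Bounding the model between the cost and the cost plus a quadratic, and testing it along a segment, is Nesterov's technique for exact steps [7]. Lemma 2 is a composite counterpart of the approximate optimality condition for smooth subproblems in [8]. The contraction argument is a geometric form of the parallelogram argument in [9, Lemma 2.1]; see also [10]. The telescoping in Theorem 5 goes back to [11]. The contribution is to assemble these into a direct proof of the results of [1]. None of the cited results is assumed.

¹ *Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\delta_C$ is the indicator function of $C$, and $h_k=+\infty$ outside $\mathcal X$. Gradients, spheres and interiors are taken within the affine hull of $\mathcal X$. This loses nothing, since a normal component of the gradient changes the subproblem (2) only by a constant.

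## II. Online Inexact Algorithm

Fix $x_0\in\mathcal X$ and a step size $\alpha>0$. Write $e_k$ for the gradient error and $\epsilon_k\ge0$ for the precision of the proximal step. For $k\ge1$, the algorithm of [1] proceeds as follows.

**[S1]** Form

$$y_k=x_{k-1}-\alpha\big(\nabla g_k(x_{k-1})+e_k\big),\qquad \Psi_k(w):=2\alpha h_k(w)+\|w-y_k\|^2. \tag{2}$$

**[S2]** Choose any $x_k$ such that

$$\Psi_k(x_k)\le\Psi_k(w)+\epsilon_k^2\qquad\text{for all } w. \tag{3}$$

In [1], step [S2] is written as $0\in\partial_{\epsilon_k^2/(2\alpha)}\Phi(x_k)$ with $\Phi=\Psi_k/(2\alpha)$. By the definition of the $\epsilon$-subdifferential, this is exactly (3). Note that (3) forces $h_k(x_k)<\infty$.

## III. Performance Analysis

The following assumptions hold throughout.

**Assumption 1.** Each $g_k:\mathcal X\to\mathbb R$ is convex with an $L_k$-Lipschitz gradient, and $L_k<L$ for a constant $L$.

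**Assumption 2.** Each $h_k$ is proper, convex and lower semicontinuous.

**Assumption 3.** Each $f_k$ has a minimizer. One minimizer $x_k^*$ is fixed for each $k$.

Performance is measured by the tracking error and the dynamic regret,

$$d_k:=\|x_k-x_k^*\|,\qquad \mathrm{Reg}_k:=\sum_{i=1}^k\big(f_i(x_i)-f_i(x_i^*)\big).$$

With $\sigma_k:=\|x_k^*-x_{k-1}^*\|$, the accumulated drift and errors are

$$\Sigma_k:=\sum_{i=1}^k\sigma_i,\quad \bar\Sigma_k:=\sum_{i=1}^k\sigma_i^2,\quad E_k:=\sum_{i=1}^k\|e_i\|,\quad P_k:=\sum_{i=1}^k\epsilon_i,\quad \bar P_k:=\sum_{i=1}^k\epsilon_i^2.$$

Lemma 1 and Theorems 1–4 are numbered as in [1]. Strongly convex costs come first.

**Lemma 1.** Let each $g_k$ be $\mu_k$-strongly convex, and put $\rho_k:=\max\{|1-\alpha\mu_k|,|1-\alpha L_k|\}$. Then

$$d_k\le\rho_k(d_{k-1}+\sigma_k)+\alpha\|e_k\|+\epsilon_k, \tag{4}$$

and hence, by induction,

$$d_k\le d_0\prod_{\ell=1}^k\rho_\ell+\sum_{i=1}^k\big(\rho_i\sigma_i+\alpha\|e_i\|+\epsilon_i\big)\prod_{\ell=i+1}^k\rho_\ell .$$

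*Proof.* See Appendix B.

**Theorem 1.** Let each $g_k$ be $\mu_k$-strongly convex with $\mu_k>\mu>0$, and let $\alpha<2/L$. Then $\rho:=\sup_k\rho_k<1$ and

$$\sum_{i=1}^k d_i\le\frac{\rho d_0+\rho\Sigma_k+P_k+\alpha E_k}{1-\rho}. \tag{5}$$

*Proof.* See Appendix C.

**Theorem 2.** In the setting of Theorem 1, let $\sigma_k\le\sigma$, $\|e_k\|\le\gamma_e$ and $\epsilon_k\le\gamma_\epsilon$ for all $k$. Then

$$\limsup_{k\to\infty}d_k\le\frac{\alpha\gamma_e+\gamma_\epsilon+\rho\sigma}{1-\rho}.$$

*Proof.* See Appendix D.

**Theorem 3.** In the setting of Theorem 1, let each $f_k$ have a subgradient of norm at most $D$ at $x_k$. Then $\mathrm{Reg}_k=\mathcal O(1+\Sigma_k+P_k+E_k)$.

*Proof.* See Appendix E.

The hypotheses listed in Theorem 3 are those used by its proof in [1], which invokes Theorem 1 and a common subgradient bound. The remaining results do not require strong convexity.

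**Theorem 4.** Let $\alpha\le1/\sup_kL_k$, and let $h_k=h_k'+\delta_{\mathcal X_k}$ with $\mathcal X_k\subseteq\mathcal X$ compact. Let $R$ bound $d_0$ and the diameters of the sets $\mathcal X_k$. Then

$$2\alpha\,\mathrm{Reg}_k\le kR^2+2R\Sigma_k+\bar\Sigma_k+2\alpha RE_k+\bar P_k. \tag{6}$$

In particular, $\mathrm{Reg}_k=\mathcal O(1+k+\Sigma_k+\bar\Sigma_k+P_k+\bar P_k+E_k)$.

*Proof.* See Appendix F.

In [1], the common bound on the diameters is introduced within the proof. Example 2 shows that the conclusion can fail without it. The last result goes beyond [1] and is not needed for Theorems 1–4.

**Theorem 5.** Let $\alpha\le1/\sup_kL_k$, and put $V_k:=\Sigma_k+\alpha E_k+P_k$. For every $R\ge\max_{0\le i\le k}d_i$,

$$2\alpha\,\mathrm{Reg}_k+d_k^2\le d_0^2+2RV_k+\bar\Sigma_k+2\bar P_k. \tag{7}$$

Thus the term $k$ can be deleted from the $\mathcal O$-bound of Theorem 4. Moreover, with no boundedness assumption,

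$$2\alpha\,\mathrm{Reg}_k\le(d_0+3V_k)^2. \tag{8}$$

*Proof.* See Appendix G.

## IV. Illustrative Examples

Both examples have $\mathcal X=\mathbb R$ and $x_0=x_0^*=0$.

*Example 1: the tracking constants are attained.* Take $h_k=0$ and $g_k(x)=\frac m2(x-k\sigma)^2$ with $0<\alpha m<1$. Let $e_k=\gamma_e$ and $x_k=y_k-\gamma_\epsilon$, so that (3) holds with $\epsilon_k=\gamma_\epsilon$. Then $x_k\le x_k^*$ and

$$d_k=(1-\alpha m)(d_{k-1}+\sigma)+\alpha\gamma_e+\gamma_\epsilon .$$

Hence (4) and Theorem 2 hold with equality.

*Example 2: growing feasible sets.* Take $\alpha=1$, $h_k=\delta_{[-k,k]}$, $e_k=-1$, $\epsilon_k=0$ and $x_k^*=0$. Let $g_k(x)=x^2/4$ when $k$ is a power of two, and $g_k=0$ otherwise. In these two cases the update is $x_k=x_{k-1}/2+1$ and $x_k=x_{k-1}+1$, respectively.

When $k\ge2$ is a power of two, $x_{k-1}\ge k/2-1$, so $x_k\ge k/4$ and $\mathrm{Reg}_k\ge k^2/64$. Here $\Sigma_k=P_k=0$ and $V_k=E_k=k$. So Theorem 4 needs a common diameter bound, and the exponent in (8) cannot be lowered.

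## Appendix

### A. Results for a single step

For $w,x\in\mathcal X$, define

$$q_k(w,x):=\|w-x\|^2-2\alpha\big[g_k(w)-g_k(x)-\langle\nabla g_k(x),w-x\rangle\big].$$

The bracket is at least $\frac{\mu_k}2\|w-x\|^2$, where $\mu_k=0$ if $g_k$ is merely convex. It is at most $\frac{L_k}2\|w-x\|^2$, by integrating the gradient from $x$ to $w$. Therefore

$$(1-\alpha L_k)\|w-x\|^2\le q_k(w,x)\le(1-\alpha\mu_k)\|w-x\|^2. \tag{9}$$

The next lemma is used for Lemma 1 and Theorem 5, but not for Theorem 4.

**Lemma 2.** With $u:=x_k-x_k^*$,

$$A_k:=\alpha\big(h_k(x_k)-h_k(x_k^*)\big)+\langle x_k-y_k,u\rangle\le\epsilon_k\max\{\epsilon_k,d_k\}. \tag{10}$$

*Proof.* Let $0<t\le1$. Convexity of $h_k$ and expansion of the square give

$$\Psi_k(x_k-tu)\le\Psi_k(x_k)-2tA_k+t^2d_k^2 .$$

By (3), $2A_k\le\epsilon_k^2/t+td_k^2$. If $\epsilon_k>0$, take $t=\epsilon_k/\max\{\epsilon_k,d_k\}$. If $\epsilon_k=0$, let $t\downarrow0$. ∎

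### B. Proof of Lemma 1

*The gradient step.* Put $\xi(x):=x-\alpha\nabla g_k(x)$. We first show that

$$\|\xi(x)-\xi(z)\|\le\rho_k\|x-z\|. \tag{11}$$

The function $w\mapsto q_k(w,z)-q_k(w,x)$ is affine, with gradient $\xi(x)-\xi(z)$. On the sphere with diameter $[x,z]$, its maximum and minimum therefore differ by $\|\xi(x)-\xi(z)\|\,\|x-z\|$. By (9) and Pythagoras' theorem, its absolute value on that sphere is at most

$$\rho_k\big(\|w-z\|^2+\|w-x\|^2\big)=\rho_k\|x-z\|^2 .$$

Here the normalization matters: since $q_k$ carries no factor $\frac12$, the gradient statement applies to $\frac12\big(q_k(w,z)-q_k(w,x)\big)$. Explicitly,

$$q_k(w,z)-q_k(w,x)=2\langle\xi(x)-\xi(z),w\rangle+\text{const},$$

so $2\|\xi(x)-\xi(z)\|\,\|x-z\|\le2\rho_k\|x-z\|^2$. This proves (11) whenever the sphere lies in $\mathcal X$, in particular when $\mathcal X=\mathbb R^n$. For general $\mathcal X$, cut a segment joining two interior points into pieces short enough for their spheres to lie in $\mathcal X$, and add the estimates. Continuity of $\xi$ extends (11) to boundary points.

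*The proximal step.* If $d_k\le\epsilon_k$, then (4) is immediate, so assume $d_k>\epsilon_k$. For $0<t\le1$,

$$0\le f_k(x_k^*+tu)-f_k(x_k^*)\le g_k(x_k^*+tu)-g_k(x_k^*)+t\big(h_k(x_k)-h_k(x_k^*)\big).$$

Dividing by $t$ and letting $t\downarrow0$ gives $h_k(x_k)-h_k(x_k^*)\ge-\langle\nabla g_k(x_k^*),u\rangle$. Insert this into (10), and use $x_k-\alpha\nabla g_k(x_k^*)=u+\xi(x_k^*)$ and $y_k=\xi(x_{k-1})-\alpha e_k$. The result is

$$d_k^2\le\langle\xi(x_{k-1})-\xi(x_k^*)-\alpha e_k,\,u\rangle+\epsilon_kd_k\le\big(\rho_k\|x_{k-1}-x_k^*\|+\alpha\|e_k\|+\epsilon_k\big)d_k .$$

Divide by $d_k$ and use $\|x_{k-1}-x_k^*\|\le d_{k-1}+\sigma_k$. ∎

### C. Proof of Theorem 1

Since $\mu<\mu_k\le L_k<L<2/\alpha$, we have $\rho\le\max\{|1-\alpha\mu|,|1-\alpha L|\}<1$. Put $S:=\sum_{i=1}^kd_i$. Summing (4) gives $S\le\rho(d_0+S+\Sigma_k)+\alpha E_k+P_k$, which is (5). ∎

### D. Proof of Theorem 2

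With $c:=\rho\sigma+\alpha\gamma_e+\gamma_\epsilon$, (4) gives $d_k\le\rho d_{k-1}+c$. Hence $d_k\le\rho^kd_0+c/(1-\rho)$. ∎

### E. Proof of Theorem 3

The subgradient inequality at $x_i$ gives $f_i(x_i)-f_i(x_i^*)\le Dd_i$. Sum and apply (5). ∎

### F. Proof of Theorem 4

Expanding the square in (2) shows that, up to a term independent of $w$,

$$\Psi_k(w)=2\alpha f_k(w)+q_k(w,x_{k-1})+2\alpha\langle e_k,w\rangle .$$

By (9) and $\alpha L_k\le1$, we have $q_k(x_k,x_{k-1})\ge0$ and $q_k(x_k^*,x_{k-1})\le(d_{k-1}+\sigma_k)^2$. Subtracting the values at $w=x_k$ and $w=x_k^*$ therefore gives

$$2\alpha\big(f_k(x_k)-f_k(x_k^*)\big)\le(d_{k-1}+\sigma_k)^2+2\alpha\|e_k\|d_k+\big[\Psi_k(x_k)-\Psi_k(x_k^*)\big]. \tag{12}$$

The last bracket is at most $\epsilon_k^2$, by (3). Also $d_0\le R$, and $d_k\le R$ for $k\ge1$ because $x_k,x_k^*\in\mathcal X_k$. So the right side of (12) is at most $(R+\sigma_k)^2+2\alpha R\|e_k\|+\epsilon_k^2$. Summing gives (6). ∎

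### G. Proof of Theorem 5

Inequality (12) did not use compactness. Its last bracket equals $2A_k-d_k^2$, so Lemma 2 gives, for each $i\le k$,

$$2\alpha\big(f_i(x_i)-f_i(x_i^*)\big)+d_i^2\le(d_{i-1}+\sigma_i)^2+2\alpha\|e_i\|d_i+2\epsilon_i(\epsilon_i+d_i).$$

The right side is at most $d_{i-1}^2+2R(\sigma_i+\alpha\|e_i\|+\epsilon_i)+\sigma_i^2+2\epsilon_i^2$. Summing gives (7).

For (8), take $R=\max_{0\le i\le k}d_i$. Since $\bar\Sigma_k+2\bar P_k\le2V_k^2$, (7) gives

$$2\alpha\,\mathrm{Reg}_j+d_j^2\le d_0^2+2RV_k+2V_k^2\qquad(0\le j\le k).$$

Choose $j$ with $d_j=R$. Since $\mathrm{Reg}_j\ge0$, we get $(R-V_k)^2\le d_0^2+3V_k^2$, and so $R\le d_0+3V_k$. Now $j=k$ yields

$$2\alpha\,\mathrm{Reg}_k\le d_0^2+2d_0V_k+8V_k^2\le(d_0+3V_k)^2.\qquad∎$$
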